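\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\mes}{\operatorname{meas}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand{\fin}{\hfill$\diamond$\medskip}

\begin{document}

\begin{center}
{\Large\bf Global controllability of a swimming model with small body parts\\[2pt]
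in a 2-$D$ or 3-$D$ Navier--Stokes fluid}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a swimmer made of $n$ identical parts, linked by controlled internal forces, in a bounded $C^2$ domain filled with a Navier--Stokes fluid. Cannarsa and Khapalov showed that one part, or the center of mass, is locally controllable under a linear independence condition. We prove that if the parts are small enough, then all of them can be steered exactly from one given configuration to another in a prescribed time, with no such condition. The parts may have any shape of finite perimeter, discs and balls included, and the initial velocity of the fluid may be large. The size threshold depends on the data, and the convex hulls of the two configurations must lie in the domain. In 2-$D$ this holds for every $n\ge3$. In dimension $d=2,3$ the elastic forces alone suffice if neither configuration lies in a hyperplane and, when $n=d+1$, both have the same orientation. In 3-$D$ we always make these assumptions, and the time must be shorter than the lifespan of the unforced strong solution. At configurations of this type we also obtain, for all sizes outside a discrete set for which the balls enclosing the parts are disjoint and inside the domain, local controllability of the whole configuration from rest in large time.
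\end{abstract}

\section{Problem formulation and main results}

Our aim is to show that a bio-mimetic swimmer can use its internal forces to cross a viscous fluid and put each of its parts in a prescribed place. We work with the model of Cannarsa and Khapalov \cite{CK}, whose well-posedness was studied in \cite{KCPF}. Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected open set with $C^2$ boundary, and let $\nu>0$. The velocity $u$ of the fluid and the positions $z=(z_1,\dots,z_n)$ of the parts satisfy
\begin{equation}\label{nse}
\left\{\begin{array}{ll}
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \Div u=0&\mbox{in }(0,T)\times\Omega,\\
u=0&\mbox{on }(0,T)\times\partial\Omega,\\
u(0,\cdot)=u_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
\begin{equation}\label{ode}
\frac{dz_i}{dt}=\int_\Omega u(t,x)\,\chi(x-z_i(t))\,dx,\qquad i=1,\dots,n.
\end{equation}
Here $\chi$ is the characteristic function of a set $rS$ divided by its measure, so each part moves with the mean velocity of the fluid in it. We make two assumptions on the body.

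\begin{description}
\item{\bf (H1)} {\em The $i$-th part occupies $z_i+rS$, where $r>0$ and $S$ is a fixed nonempty open subset of the unit ball with center of mass at the origin.}
\item{\bf (H2)} {\em $S$ has finite perimeter, that is, $\mes\big((h+S)\,\Delta\,S\big)\le C|h|$ for all $h\in\R^d$.}
\end{description}

\noindent
Condition (H2) follows from the condition of the same name in \cite{CK} by Fubini's theorem. The set of admissible configurations is
$$
\cA_r=\{z:\ z_i+r\overline S\subset\Omega,\ \ |z_i-z_k|>2r\ \mbox{ for all }i\ne k\}.
$$
By definition, a solution has $z(t)\in\cA_r$ at all times.

The force depends on multiplicative controls $v=(v_1,\dots,v_m)\in L^\infty(0,T;\R^m)$:
\begin{equation}\label{force}
f(t,x)=\sum_{i=1}^nF_i(t)\,\chi(x-z_i(t)),\qquad F_i(t)=\sum_{j=1}^m v_j(t)\,b_{j,i}(z(t)).
\end{equation}
We list the nonzero components of the vectors $b_j=(b_{j,1},\dots,b_{j,n})$. The \emph{elastic forces} act along the links:
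\begin{equation}\label{elastic}
b_{j,j}=z_{j+1}-z_j=-b_{j,j+1},\qquad j=1,\dots,n-1.
\end{equation}
In 2-$D$ the \emph{rotational force} about $z_i$, $2\le i\le n-1$, has index $j=n-2+i$ and is given by
\begin{equation}\label{rot}
b_{j,i-1}=J(z_{i-1}-z_i),\quad
b_{j,i+1}=-\frac{|z_{i-1}-z_i|^2}{|z_{i+1}-z_i|^2}\,J(z_{i+1}-z_i),\quad
b_{j,i}=-b_{j,i-1}-b_{j,i+1},
\end{equation}
where $J(x_1,x_2)=(x_2,-x_1)$. These are the forces of \cite{CK}, with the constant $\mes(rS)$ absorbed in $v$. Each $b_j$ is translation invariant and homogeneous of degree one, and $\sum_ib_{j,i}=0$. Throughout the paper we are in one of two cases.

\begin{description}
\item{\bf Case I} (elastic forces only): $d=2$ or $3$, $\ n\ge d+1$, $\ m=n-1$.
\item{\bf Case II} (elastic and rotational forces): $d=2$, $\ n\ge3$, $\ m=2n-3$.
\end{description}

\noindent
Case I is the model of \cite{CK} with the rotational controls set to zero.

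We use the following notation.
\begin{itemize}
\item $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The spaces $H$ and $V$ are the closures of the divergence-free test fields in $L^2$ and in $H^1_0$.
\item $|z|=\max_i|z_i|$, and $\conv z$ is the convex hull of $z_1,\dots,z_n$. For $x\in\R^d$ we write $x\one=(x,\dots,x)$.
\item $c(z)=\frac1n\sum_iz_i$ is the center of mass and $q(z)=z-c(z)\one$ is the \emph{posture}. Postures form the space $\cP=\{q:\sum_iq_i=0\}$. Those with pairwise distinct $q_i$ form the set $\cP_*$.
\item $\cQ=\{q\in\cP_*:\ q_1,\dots,q_n\mbox{ span }\R^d\}$ in Case I, and $\cQ=\cP_*$ in Case II.
\item $\cC=\{z:\ q(z)\in\cQ,\ \conv z\subset\Omega\}$. This is an open set.
\end{itemize}
Two configurations in $\cC$ are \emph{compatible} if their postures lie in the same connected component of $\cQ$. In Case I with $n=d+1$ this means that the two simplices have the same orientation. In all other cases it is automatic, because $\cP\setminus\cQ$ is a finite union of submanifolds of codimension at least two.

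Let $u^*$ be the solution of (\ref{nse}) with $f=0$. For our first result we assume:

\begin{description}
\item{\bf (H3)} {\em If $d=2$, then $u_0\in H$ and $T>0$ are arbitrary. If $d=3$, then $u_0\in V$ and $u^*$ exists as a strong solution on $[0,T]$.}
\end{description}

\noindent
In 3-$D$ this allows every $u_0\in V$ when $T$ is small, and every $T$ when $u_0$ is small.

Theorems 4--7 of \cite{CK} say the following. Suppose that, for $d$ of the controls, the Leray projections of the initial forces have linearly independent averages over the $i$-th part. Then, for some small $T$, the point $z_i(T)$ can be placed anywhere in a small ball around its uncontrolled position. The same holds for $c(z(T))$ if the averages are summed over $i$. Thus $d$ coordinates are controlled, locally. For small parts we control all $nd$ coordinates, globally, and without the independence condition.

\begin{thm}[Global controllability in prescribed time for small parts]\label{main}
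Assume (H1)--(H3). Let $z^0,z^1\in\cC$ be compatible, let $\gamma:[0,T]\to\Omega$ be a continuous curve from $c(z^0)$ to $c(z^1)$, and let $\delta>0$. Then there are $h,r_0>0$ with the following property. If $0<r<r_0$, $|z^{\rm in}-z^0|\le h$ and $|z^{\rm fin}-z^1|\le h$, then for some $v\in L^\infty(0,T;\R^m)$ the solution of (\ref{nse})--(\ref{force}) with $z(0)=z^{\rm in}$ exists on $[0,T]$ and satisfies
$$
z(T)=z^{\rm fin},\qquad |c(z(t))-\gamma(t)|\le\delta,\qquad\|u(t)-u^*(t)\|_4\le\delta\qquad(0\le t\le T).
$$
In particular, if $\cK\subset\cC$ is a compact set of mutually compatible configurations, then for all sufficiently small $r$ any point of $\cK$ can be steered to any other in time $T$.
\end{thm}

In the next two results the size is fixed and the time is large. For $z\in\cA_r$, consider the steady Stokes flow in $\Omega$, vanishing on $\partial\Omega$, that is driven by the force $\sum_ib_{j,i}(z)\chi(\cdot-z_i)$. Let $Y^r_j(z)\in(\R^d)^n$ be the list of its averages over the $n$ parts. A family of smooth vector fields satisfies the \emph{rank condition} at a point if the fields and their iterated Lie brackets span the whole space there. Let $\cR_r\subset\cA_r$ be the open set on which $Y^r_1,\dots,Y^r_m$ satisfy it.

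\begin{thm}[Path following with small controls]\label{slow}
Assume (H1)--(H2) and fix $r>0$. Let $\bar z:[0,1]\to\cR_r$ be continuous and let $\delta>0$. For every sufficiently large $T$ and every $u_0\in V\cap H^2$ with $\|u_0\|_{H^2}\le T^{-2}$, there is a control with $\|v\|_{L^\infty}\le\delta$ such that the solution with $z(0)=\bar z(0)$ exists on $[0,T]$ and satisfies
$$
z(T)=\bar z(1),\qquad|z(t)-\bar z(t/T)|\le\delta,\qquad\|u(t)\|_\infty\le\delta\qquad(0\le t\le T).
$$
\end{thm}

\begin{thm}[Validity of the rank condition]\label{rank}
Assume (H1).
\begin{itemize}
\item[(i)] Every compact subset of $\cC$ lies in $\cR_r$ for all sufficiently small $r$.
\item[(ii)] Let $z\in\cC$, and let $r_1>0$ be such that the closed balls $\overline B_{r_1}(z_i)$ are pairwise disjoint and lie in $\Omega$. Then $z\in\cR_r$ for all but finitely many $r\in(0,r_1]$.
\end{itemize}
\end{thm}

By Theorem \ref{slow} and part (ii), a swimmer that starts at $z$ in a fluid at rest can reach every nearby configuration, for all but finitely many sizes $r\le r_1$. No smallness of $r_1$ is needed here.

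\begin{rem}[Scope]
In Theorem \ref{main} the threshold $r_0$ depends on all the data, including $T$ and $u_0$, and the controls oscillate rapidly and need not be small. We do not prove global controllability in arbitrarily short time for a fixed $r$. The theorems of \cite{CK} use constant controls, apply in short time to every size for which their independence condition holds, and allow Lipschitz boundaries in 2-$D$. In these respects they are not contained in ours.
\end{rem}

The idea of the proof of Theorem \ref{main} is as follows. When the parts are small compared with their distances, the forces change the posture but hardly move the center of mass. The swimmer therefore contracts until its diameter is a fixed multiple of $r$. Each stroke then moves it by a fixed fraction of its diameter, in any chosen direction. At this scale it can outrun the flow $u^*$ while its Reynolds number tends to zero with $r$. It follows $\gamma$ and finally expands. The errors are corrected after each stroke, and the last error is removed by Brouwer's theorem.

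Section \ref{s2} compares the flow created by the swimmer with a steady Stokes flow. Section \ref{s3} proves the rank condition for a limit system of ordinary differential equations. Theorem \ref{main} is proved in Section \ref{s4}, and Theorems \ref{slow} and \ref{rank} in Section \ref{s5}. Section \ref{s6} contains examples.

\step{Prior related results.}
Models of this type are due to Khapalov. For the nonstationary Stokes equations he proved local controllability \cite[Ch.~14]{Kh1}, and also global results for a rowing swimmer made of three narrow rectangles whose orientations can be changed \cite[Ch.~15]{Kh1}. The paper \cite{CK} carries the local theory over to the Navier--Stokes equations. The monograph \cite{Kh2} gives an account of the subject and has a part on global steering. We are not aware of an earlier exact controllability theorem for the whole configuration in (\ref{nse})--(\ref{force}).

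\begin{rem}[Swimmers governed by ODEs, and borrowed ideas]
Propulsion through the hydrodynamic interaction of linked spheres is the mechanism of Najafi and Golestanian \cite{NG}. In steady Stokes flow, controllability of certain assemblies of three or four spheres was proved in \cite{ADL,ADHLM}, and the effect of a wall was studied in \cite{AG}. See \cite{LM} for deformable bodies. From these works we take the combination of Lie brackets, expansions for small spheres, and analyticity. There the fluid has no inertia, so the control time can be rescaled at will, which is not so for (\ref{nse}). Theorem \ref{slow} is in the spirit of the quasi-static deformations of \cite{CT}. Passing from approximate to exact positions by a topological argument is also a known device; see for instance \cite{Kol}, where a rigid body in a Navier--Stokes fluid is moved by an external control.
\end{rem}

In the proofs we take $\nu=1$. The general case reduces to this one by the substitution $u(t,x)=\nu\tilde u(\nu t,x)$, $z(t)=\tilde z(\nu t)$, $v(t)=\nu^2\tilde v(\nu t)$.

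\section{The flow created by the swimmer}\label{s2}

\subsection{Comparison with the steady Stokes flow}

Let $P$ be the Leray projection and $A=-P\Delta$ the Stokes operator. For $1<p<\infty$, the operator $A$ acts on the solenoidal space $L^p_\sigma$ with domain $W^{2,p}\cap W^{1,p}_0\cap L^p_\sigma$. It is invertible, and $e^{-tA}$ is an exponentially decaying analytic semigroup \cite{FS}. The Gagliardo--Nirenberg inequalities then show that $e^{-tA}$ maps $L^p_\sigma$ to $L^\infty$ with norm $O(t^{-d/(2p)})$ if $p>d/2$, and to $W^{1,p}$ with norm $O(t^{-1/2})$. By duality, $e^{-tA}P\Div$ has norm $O(t^{-1/2})$ on $L^p$. Hence, with $k(t)=Ct^{-7/8}e^{-\mu t}$ for some $C,\mu>0$,
\begin{equation}\label{sg}
\|e^{-tA}Pw\|_\infty+t\|Ae^{-tA}Pw\|_\infty\le k(t)\|w\|_{7/4},\qquad
\|e^{-tA}P\Div\Phi\|_\infty\le k(t)\|\Phi\|_4 .
\end{equation}

Under (H3), the classical regularity theory \cite{Te} gives
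\begin{equation}\label{free}
u^*\in C((0,T];V\cap H^2),\qquad\int_0^T\|u^*(t)\|_\infty\,dt<\infty .
\end{equation}
For $d=3$ the integral is finite because $u^*\in L^2(0,T;H^2)$. For $d=2$ we use $\sqrt t\,u^*\in L^2(0,T;H^2)$ and Agmon's inequality $\|w\|_\infty^2\le C\|w\|_2\|w\|_{H^2}$.

Our controls will vanish up to a time $t_1\ge0$ at which $u(t_1)\in V\cap H^2$. Until then $u=u^*$, and by (H2) and (\ref{free}) the right-hand side of (\ref{ode}) has an integrable Lipschitz constant. After $t_1$ we write (\ref{nse}) as
\begin{equation}\label{mild}
u(t)=e^{-(t-t_1)A}u(t_1)+\int_{t_1}^te^{-(t-s)A}P\big(f-\Div(u\otimes u)\big)(s)\,ds .
\end{equation}

\begin{lem}\label{wp}
Fix $r$, $u(t_1)\in V\cap H^2$ and $z(t_1)\in\cA_r$. For every $v\in L^\infty(t_1,T;\R^m)$, the system (\ref{ode}), (\ref{force}), (\ref{mild}) has a unique maximal solution with $u$ continuous in time with values in $C(\overline\Omega)$. It is a strong solution, and it can be continued as long as $\|u\|_\infty$ stays bounded and $z$ stays in a compact subset of $\cA_r$. On compact intervals of existence it depends continuously on $v$.
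\end{lem}

\noindent{\bf Proof.}
By (H2), the map $y\mapsto\chi(\cdot-y)$ is Lipschitz into $L^1$. Also, $\chi(\cdot-y)-\chi(\cdot-y')$ is the divergence of a field of $L^4$-norm at most $|y-y'|\,\|\chi\|_{L^4(\R^d)}$. By (\ref{sg}), the system is therefore a Volterra equation in $C(\overline\Omega)\times(\R^d)^n$ with an integrable kernel and a locally Lipschitz nonlinearity. The contraction principle and the singular Gronwall inequality \cite[Lemma 7.1.1]{He} give existence, uniqueness, continuation and continuous dependence. Since $u\otimes u\in L^2(L^2)$, the linear theory gives $u\in L^2(V)$. Then $(u\cdot\nabla)u\in L^2(L^2)$, and so $u\in C(V)\cap L^2(H^2)$. \fin

Let $g(t)=A^{-1}Pf(t)$ be the steady Stokes flow driven by $f(t)$. The constant in the next lemma does not depend on $r$.

\begin{lem}\label{qs}
Assume (H3). Let $0<t_0\le t_1<t_2\le T$, $\Lambda\ge1$ and $0<\theta\le1$. Let $u$ solve (\ref{mild}) on $[t_1,t_2]$ with $f$ bounded and $u(t_1)=u^*(t_1)$. Suppose that $g$ is Lipschitz in time with values in $L^{7/4}$, that $g(t_1)=0$, and that
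$$
\|u\|_\infty+\|g_t\|_{7/4}\le\Lambda,\qquad\|g\|_4\le\theta\qquad\mbox{a.e.\ on }[t_1,t_2].
$$
Then $\|u-u^*-g\|_\infty\le C_\Lambda\theta^{1/8}$ on $[t_1,t_2]$, where $C_\Lambda$ depends only on $\Omega,T,u^*,t_0$ and $\Lambda$.
\end{lem}

\noindent{\bf Proof.}
Extend $g$ by zero for $t<t_1$. The contribution of $f$ to (\ref{mild}) is
$u_f(t)=\int_0^\infty Ae^{-sA}g(t-s)\,ds$. Integration by parts on $(0,\tau)$ gives
\begin{equation}\label{parts}
u_f(t)-g(t)=-\int_0^\tau e^{-sA}g_t(t-s)\,ds-e^{-\tau A}g(t-\tau)+\int_\tau^\infty Ae^{-sA}g(t-s)\,ds .
\end{equation}
By (\ref{sg}), $\|u_f-g\|_\infty\le C(\Lambda\tau^{1/8}+\theta\tau^{-7/8})$. We take $\tau=\theta$. Put $w=u-u^*-g$. Then
$$
\|u\otimes u-u^*\otimes u^*\|_4\le(\|u\|_\infty+\|u^*\|_\infty)\,\|w+g\|_4\le C_\Lambda(\|w\|_\infty+\theta).
$$
Subtracting the equations (\ref{mild}) for $u$ and $u^*$, we obtain
$$
\|w(t)\|_\infty\le C_\Lambda\theta^{1/8}+C_\Lambda\int_{t_1}^t(t-s)^{-7/8}\|w(s)\|_\infty\,ds .
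$$
The singular Gronwall inequality finishes the proof. \fin

\subsection{The Green matrix}

The kernel of $A^{-1}P$ is $G(x,y)=G_0(x-y)+R(x,y)$, where
$$
G_0(x)=\frac1{4\pi}\Big(-\log|x|\,I+\frac{x\otimes x}{|x|^2}\Big)\quad(d=2),\qquad
G_0(x)=\frac1{8\pi|x|}\Big(I+\frac{x\otimes x}{|x|^2}\Big)\quad(d=3).
$$
The columns of $R(\cdot,y)$ solve the homogeneous Stokes system with boundary values $-G_0(\cdot-y)$. These values depend analytically on $y\in\Omega$, so $y\mapsto R(\cdot,y)$ is analytic with values in the space of biharmonic fields in $H^2(\Omega)\subset C(\overline\Omega)$. Such fields extend holomorphically, with uniform bounds, to a fixed complex neighborhood of each interior point. Hence $R$ is real analytic on $\Omega\times\Omega$.

For the force (\ref{force}) we have $g=\sum_k\cG(\cdot,z_k)F_k$, where $\cG(x,y)=\int G(x,y')\chi(y'-y)\,dy'$. Let $\Omega'\subset\Omega$ be compact. Since $|\nabla_yG|\le C|x-y|^{1-d}$ on $\Omega\times\Omega'$ and $\chi\le Cr^{-d}$, we have
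\begin{equation}\label{grad}
|\nabla_y\cG(x,y)|\le C(r+|x-y|)^{1-d}\qquad\mbox{if }x\in\Omega,\ \ y+r\overline S\subset\Omega',
\end{equation}
with $C$ independent of $r$. The mean of $g$ over the $i$-th part is
\begin{equation}\label{mob}
\int_\Omega g(x)\chi(x-z_i)\,dx=\sum_k\big(\Gamma_r(z_i-z_k)+R_r(z_i,z_k)\big)F_k .
\end{equation}
Here $\Gamma_r(x)$ and $R_r(x,y)$ are the averages of $G_0(x+r(x'-y'))$ and $R(x+rx',y+ry')$ over $(x',y')\in S\times S$. In particular, the fields $Y_j^r$ are smooth on $\cA_r$. As $r\to0$, we have $\Gamma_r\to G_0$ in $C^\infty_{\rm loc}(\R^d\setminus\{0\})$ and $R_r\to R$ in $C^\infty_{\rm loc}(\Omega\times\Omega)$.

\section{The limit system and its Lie brackets}\label{s3}

Let $\sigma\in(0,\frac12]$. It will be the ratio of the size of a part to the size of the swimmer. Put
$$
\ve(\sigma)=\frac{4\pi}{\log(1/\sigma)},\quad K=I\quad(d=2);\qquad\quad
\ve(\sigma)=\sigma,\quad K=\Gamma_1(0)\quad(d=3).
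$$
The matrix $K$ is symmetric and positive definite, and $\ve(\sigma)\Gamma_\sigma(0)\to K$ as $\sigma\to0$. For $q\in\cP_*$ and small $\sigma$, define $X_j^\sigma(q)\in\cP$ and $a_j^\sigma(q)\in\R^d$ by
\begin{equation}\label{split}
\Big(\ve(\sigma)\sum_k\Gamma_\sigma(q_i-q_k)\,b_{j,k}(q)\Big)_{i=1}^n=X_j^\sigma(q)+\ve(\sigma)\,a_j^\sigma(q)\one .
\end{equation}
The terms with $k=i$ do not contribute to $a^\sigma_j$, because $\sum_ib_{j,i}=0$. Therefore, in $C^\infty_{\rm loc}(\cP_*)$ as $\sigma\to0$,
\begin{equation}\label{limit}
X_j^\sigma\to X_j:=(Kb_{j,i})_{i=1}^n,\qquad
a_j^\sigma\to a_j:=\frac1n\sum_{i\ne k}G_0(q_i-q_k)\,b_{j,k}(q).
\end{equation}
The \emph{limit system} on $\cP_*\times\R^d$, with control $\alpha$, is
\begin{equation}\label{sys}
\frac{dq}{ds}=\sum_j\alpha_jX_j(q),\qquad\frac{d\xi}{ds}=\sum_j\alpha_ja_j(q).
\end{equation}

\begin{lem}\label{posture}
The fields $X_1,\dots,X_m$ satisfy the rank condition at every $q\in\cQ$.
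\end{lem}

\noindent{\bf Proof.}
{\em Case I.} Write $\cP=\R^d\otimes W$, where $W=\{w\in\R^n:\sum_iw_i=0\}$. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Then $X_j$ is the linear field $-K\otimes E_j$, where $E_j=(e_j-e_{j+1})(e_j-e_{j+1})^T$ acts on $W$.

We first check that the $E_j$ generate $\mathfrak{gl}(W)$. For $x,y\in W$,
$$
[xx^T,yy^T]=(x\cdot y)(xy^T-yx^T),\qquad
[xx^T,\,xy^T-yx^T]=|x|^2(xy^T+yx^T)-2(x\cdot y)\,xx^T .
$$
So a Lie algebra that contains $xx^T$ and $yy^T$, with $x\cdot y\ne0$, contains $(x+y)(x+y)^T$. By induction on $k-i$, the algebra generated by the $E_j$ contains all $(e_i-e_k)(e_i-e_k)^T$ with $i<k$. These form a basis of the symmetric operators on $W$, and their commutators span the antisymmetric ones.

Now let $\mathfrak g$ be the Lie algebra generated by the $K\otimes E_j$. Since $E_1/2$ is a projection, $(\ad E_1)^3=4\ad E_1$. Hence $K^{2l}\otimes[E_1,E_2]\in\mathfrak g$ for all $l\ge1$. As $K$ is positive definite, these powers of $K$ span the algebra $\R[K]$ of all polynomials in $K$. The subspace
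$$
\{Y\in\mathfrak{gl}(W):\ \R[K]\otimes Y\subset\mathfrak g\}
$$
is invariant under each $\ad E_j$, because $K\,\R[K]=\R[K]$. It is therefore an ideal. It contains the nonzero traceless element $[E_1,E_2]$, so it contains the simple algebra $\mathfrak{sl}(W)$. Since $E_1$ has nonzero trace, $K\otimes\mathfrak{gl}(W)\subset\mathfrak g$. Finally, regard $q\in\cQ$ as a $d\times(n-1)$ matrix of rank $d$. Then the matrices $(K\otimes Y)q=KqY^T$ fill $\cP$.

\smallskip
{\em Case II.} Here $X_j=b_j$. These $2n-3$ vectors are linearly independent. Indeed, in a vanishing combination the first component involves only the first link and the rotation about $z_2$. They contribute nonzero perpendicular vectors, so both coefficients vanish, and we continue along the chain.

By (\ref{elastic}) and (\ref{rot}), each $b_j$ has zero torque. So the $b_j$ span the kernel in $\cP$ of the nonzero 1-form $\vartheta=\sum_i(q_i^1\,dq_i^2-q_i^2\,dq_i^1)$, where superscripts denote coordinates. The form $d\vartheta$ is nondegenerate on $\cP=\R^2\otimes W$, whose dimension is at least $4$. Hence $d\vartheta$ does not vanish on a hyperplane, and $\vartheta([b_j,b_k])=-d\vartheta(b_j,b_k)\ne0$ at $q$ for some $j,k$. \fin

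We next add the motion of the center of mass. The perturbations $\tilde a_j$ below will describe the effect of $\partial\Omega$ in Section \ref{s5}. For the system (\ref{sys}) one takes $\cO=\cP$ and $\tilde a_j=0$.

\begin{lem}\label{center}
Let $\cO\subset\cP$ be open and connected, with $0\in\cO$. Let $\tilde a_j:\cO\cap\cP_*\to\R^d$ be real analytic, and suppose that $\tilde a_1,\tilde a_2$ extend smoothly to $\cO$. Then the fields $\widehat X_j=(X_j,\,a_j+\tilde a_j)$ satisfy the rank condition on $(\cO\cap\cQ)\times\R^d$.
\end{lem}

\noindent{\bf Proof.}

\step{Step 1: a bracket that moves only the center.}
Write $\hat a_j=a_j+\tilde a_j$, and let $X\varphi$ denote the derivative of $\varphi$ along $X$. The fields do not depend on $\xi\in\R^d$, so $(\ad\widehat X_1)^l\widehat X_2=\big((\ad X_1)^lX_2,\ \varphi_l\big)$, where
\begin{equation}\label{rec}
\varphi_1=X_1\hat a_2-X_2\hat a_1,\qquad\varphi_{l+1}=X_1\varphi_l-\big((\ad X_1)^lX_2\big)\hat a_1 .
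\end{equation}
The fields $(\ad X_1)^lX_2$, $l\ge1$, are linear, so they lie in a finite-dimensional space. One of them is thus a linear combination of the preceding ones. Hence the Lie algebra of the $\widehat X_j$ contains a field $(0,\varphi)$ with
$$
\varphi=\varphi_l-\sum_{1\le l'<l}\mu_{l'}\varphi_{l'}
$$
for some $l\ge1$ and some constants $\mu_{l'}$.

\step{Step 2: $e\cdot\varphi\not\equiv0$ for every $e\in\R^d\setminus\{0\}$.}
Put $w=q_1-q_3$ and $y=q_2-q_1$. Consider a point of $\cO$ at which $q_1=q_3$ and no other pair coincides. Near it, up to smooth terms, $n\hat a_1=G_0(w)y$ and $n\hat a_2=G_0(w)(y+w)$. Moreover $X_1w=Ky$ and $X_2w=-K(y+w)$. By (\ref{rec}), $\varphi_l-X_1^{l-1}\varphi_1$ contains at most $l-1$ derivatives of $G_0$. It follows that
\begin{equation}\label{sing}
n\varphi=2\,D^lG_0(w)[Ky,\dots,Ky]\,y+o(|w|^{2-d-l})\qquad\mbox{as }w\to0 .
\end{equation}
Choose a short eigenvector $y$ of $K$ with $e\cdot y\ne0$. Take the posture of the configuration
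$$
z_1=0,\qquad z_2=y,\qquad z_3=-sKy,\qquad z_i=(i-2)y\quad(i\ge4).
$$
It lies in $\cO$ for $0\le s\le1$ and in $\cP_*$ for $s>0$, and $w=sKy$. The main term in (\ref{sing}) is $2\frac{d^l}{ds^l}G_0(sKy)y$, and
$$
G_0(sKy)y=\frac{1-\log(s|y|)}{4\pi}\,y\quad(d=2),\qquad G_0(sKy)y=\frac{y}{4\pi s|Ky|}\quad(d=3).
$$
So the main term is a nonzero constant multiple of $s^{2-d-l}y$, and $|e\cdot\varphi|\to\infty$ as $s\to0$.

\step{Step 3: conclusion.}
Fix $q\in\cO\cap\cQ$. Since $[\widehat X_j,(0,\varphi)]=(0,X_j\varphi)$, the Lie algebra contains all the fields $(0,X_{j_1}\cdots X_{j_k}\varphi)$, $k\ge0$. Suppose that some $e\ne0$ is orthogonal to all the vectors $X_{j_1}\cdots X_{j_k}\varphi(q)$. By Lemma \ref{posture}, some brackets of the $X_j$ form a frame near $q$. Hence all partial derivatives of $e\cdot\varphi$ vanish at $q$. This function is analytic on $\cO\cap\cP_*$, which is connected because the collisions form subspaces of codimension $d\ge2$. So $e\cdot\varphi\equiv0$, contrary to Step 2.

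The values of the Lie algebra at $(q,\xi)$ thus contain $\{0\}\times\R^d$. They project onto $\cP$ by Lemma \ref{posture}. \fin

We use the rank condition through the following standard form of Chow's theorem.

\begin{lem}\label{steer}
Let smooth fields $Y_1,\dots,Y_m$ on an open subset of $\R^N$ satisfy the rank condition on a compact set $\cK$, and let $\rho_1>0$. There are $\rho\in(0,\rho_1)$ and $C$ such that, for each $\bar x\in\cK$, there is a continuous map
$$
\overline B_\rho(\bar x)\times\overline B_\rho(\bar x)\ni(x,x')\longmapsto\alpha\in C^1([0,1];\R^m)
$$
with the following properties: $\|\alpha\|_{C^1}\le C$, $\ \alpha(0)=\alpha(1)=0$, and the trajectory of $\sum_j\alpha_j(s)Y_j$ from $x$ stays in $B_{\rho_1}(\bar x)$ and reaches $x'$ at $s=1$.
\end{lem}

\noindent{\bf Proof.}
Fix $x_0\in\cK$. By Krener's argument \cite{Kr}, there are indices $j_1,\dots,j_N$ and an arbitrarily small $\bar\tau\in\R^N$ such that, for the composition of flows $\Psi_\tau=e^{\tau_NY_{j_N}}\circ\dots\circ e^{\tau_1Y_{j_1}}$, the map $\tau\mapsto\Psi_\tau(x_0)$ has rank $N$ at $\bar\tau$. By the implicit function theorem, the equation $\Psi_{\bar\tau}^{-1}\Psi_\tau(x)=x'$ has a smooth solution $\tau(x,x')$ for $(x,x')$ near $(x_0,x_0)$, with $\tau(x_0,x_0)=\bar\tau$. We realize these $2N$ flows by multiples of fixed smooth bump functions with consecutive disjoint supports in $(0,1)$. If $\bar\tau$ and the neighborhood of $x_0$ are small, the trajectories stay in $B_{\rho_1/2}(x_0)$. Finitely many such neighborhoods cover $\cK$, and for small $\rho$ each ball $\overline B_\rho(\bar x)$, $\bar x\in\cK$, lies in one of them. \fin

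\section{Proof of Theorem \ref{main}}\label{s4}

\subsection{One stroke}

After approximating $\gamma$ with fixed endpoints and decreasing $\delta$, we may assume that $\gamma$ is Lipschitz and that the closed $4\delta$-neighborhood $\Omega'$ of the set
$$
\conv z^0\ \cup\ \gamma([0,T])\ \cup\ \conv z^1
$$
lies in $\Omega$. By compatibility, there is a continuous path $\pi:[0,1]\to\cQ$ from $q^0=q(z^0)$ to $q^1=q(z^1)$. Choose $\rho_1\le\delta/2$ so that the closed $2\rho_1$-neighborhood $\cN$ of its image in $\cP$ lies in $\cQ$. Choose $\sigma_0\le\frac12$ so that $|q_i-q_k|\ge4\sigma_0$ for $q\in\cN$ and $i\ne k$.

By Lemma \ref{center}, we can apply Lemma \ref{steer} to the system (\ref{sys}) and the set $\pi([0,1])\times\{0\}$, with the maximum norm on $\cP\times\R^d$. This gives $\rho<\rho_1$. For $\sigma\le\sigma_0$ and small $r$, put
$$
\beta(\sigma)=\sup_{\sigma'\le\sigma}\ \max_j\ \sup_{\cN}\big(|X_j^{\sigma'}-X_j|+|a_j^{\sigma'}-a_j|\big),\qquad
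\omega(r)=\sup_{2r\le L\le1}\ve(r/L)\,L^{d-1}.
$$
By (\ref{limit}), $\beta(\sigma)\to0$ as $\sigma\to0$. Treating $L\le\sqrt r$ and $L\ge\sqrt r$ separately, we see that $\omega(r)\to0$ as $r\to0$. A time $t_0\in(0,T/4]$ and a speed $U\ge1$ will be chosen later. Set
$$
M=1+\max_{t_0\le t\le T}\|u^*(t)\|_\infty,\qquad\eta=\frac MU+\omega(r).
$$

A \emph{stroke} is specified by a starting time $t_*\ge t_0$, a scale $L\in[r/\sigma_0,1]$, a reference posture $\bar q\in\pi([0,1])$, and an aim $(q',\xi')$. We require
\begin{equation}\label{start}
|L^{-1}q(z(t_*))-\bar q|\le\rho,\qquad|q'-\bar q|\le\rho,\qquad|\xi'|\le\rho .
\end{equation}
Let $\alpha$ be the control from Lemma \ref{steer}, for the base point $(\bar q,0)$, that steers (\ref{sys}) from $(L^{-1}q(z(t_*)),0)$ to $(q',\xi')$. Let $(\hat q(s),\hat\xi(s))$ be the corresponding trajectory. The stroke lasts $L/U$ and consists in applying
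\begin{equation}\label{stroke}
v(t)=U\ve L^{d-3}\alpha(s),\qquad s=\frac{U(t-t_*)}L\in[0,1],\qquad\ve=\ve(\sigma),\quad\sigma=\frac rL .
\end{equation}
During the stroke we write $Q(s)=L^{-1}q(z(t))$ and consider the a priori conditions
\begin{equation}\label{apriori}
Q(s)\in\cN,\qquad\conv z(t)+\overline B_r(0)\subset\Omega',\qquad\|(u-u^*-g)(t)\|_\infty\le1 .
\end{equation}
They imply $|z_i-z_k|\ge4r$, so they keep $z(t)$ in a compact subset of $\cA_r$.

\begin{lem}\label{one}
As long as (\ref{apriori}) holds during a stroke, we have
\begin{equation}\label{gest}
\|u\|_\infty\le CU+M,\qquad\|g_t\|_{7/4}\le CU(U+M),\qquad\|g\|_4\le CU\omega(r)^{1/4},
\end{equation}
\begin{equation}\label{qest}
|Q(s)-\hat q(s)|\le C_1(\beta(\sigma)+\eta),
\end{equation}
\begin{equation}\label{cest}
|c(z(t))-c(z(t_*))-L\ve\,\hat\xi(s)|\le C_1L(\ve\beta(\sigma)+\eta).
\end{equation}
The constants $C,C_1$ do not depend on $r$, $t_0$, $U$ or the stroke.
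\end{lem}

\noindent{\bf Proof.}
By homogeneity, $F=U\ve L^{d-2}\sum_j\alpha_jb_j(Q)$. Hence
$$
|F|\le CU\ve L^{d-2},\qquad L|\dot F|\le CU\ve L^{d-2}(U+|\dot z|).
$$
Since $\sum_kF_k=0$, we have $g=\sum_k\big(\cG(\cdot,z_k)-\cG(\cdot,z_1)\big)F_k$. By (\ref{grad}),
\begin{equation}\label{segment}
|\cG(x,z_k)-\cG(x,z_1)|\le C\int_{[z_1,z_k]}(r+|x-y|)^{1-d}\,|dy|,
\end{equation}
and the segment has length at most $CL$. The integral is at most $2\int_0^{CL}(r+\tau)^{1-d}d\tau\le C/(\ve L^{d-2})$, and its $L^1(\Omega)$-norm is at most $CL$. Thus $\|g\|_\infty\le CU$ and $\|g\|_1\le CU\omega(r)$. This gives the first and third bounds in (\ref{gest}), and also $|\dot z|\le CU+M$. Next,
$$
g_t=\sum_k\big(\cG(\cdot,z_k)-\cG(\cdot,z_1)\big)\dot F_k+\sum_k(\dot z_k\cdot\nabla_y)\cG(\cdot,z_k)F_k .
$$
In both dimensions $\ve L^{d-2}\le Cr^{d-2}$, so $\ve L^{d-2}(r+|x-y|)^{1-d}\le C|x-y|^{-1}$. The last function is bounded in $L^{7/4}(\Omega)$ uniformly in $y$. The second bound in (\ref{gest}) now follows from (\ref{grad}), (\ref{segment}) and Minkowski's inequality.

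We turn to (\ref{ode}). The mean of $u-g$ over a part is at most $M$ in norm, and the mean of $g$ is given by (\ref{mob}). Since $R$ is Lipschitz on $\Omega'\times\Omega'$ and $\sum_kF_k=0$, the terms with $R_r$ contribute at most $CL|F|\le CU\omega(r)$. Further, $\Gamma_r(z_i-z_k)=L^{2-d}\Gamma_\sigma(Q_i-Q_k)$, except that for $d=2$ there is the additional term $-\frac1{4\pi}\log L\;I$. This term cancels in the sum over $k$. By (\ref{split}),
$$
\frac{dQ}{ds}=\sum_j\alpha_jX_j^\sigma(Q)+O(\eta),\qquad
\frac1L\,\frac{d\,c(z)}{ds}=\ve\sum_j\alpha_ja_j^\sigma(Q)+O(\eta).
$$
Both $Q$ and $\hat q$ stay in $\cN$, where $X_j$ and $a_j$ are Lipschitz. Gronwall's inequality gives (\ref{qest}). Integrating the second equation, and using (\ref{qest}) and $\ve\le\ve(\frac12)$, we obtain (\ref{cest}). \fin

Since $|\hat\xi|\le\rho_1$, estimate (\ref{cest}) implies, with a fixed constant $C_2\ge\rho$,
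\begin{equation}\label{crude}
|c(z(t))-c(z(t_*))|\le C_2L(\ve+\eta).
\end{equation}

\subsection{Contraction, travel and expansion}

\noindent{\bf Step 1: the fixed constants.}
Choose $\lambda\in[\frac12,1)$, $\bar\sigma\le\sigma_0$ and $h$ so that
\begin{equation}\label{const}
(\lambda^{-1}-1)\max|\pi|\le\rho,\qquad C_1\beta(\bar\sigma)\le\rho/4,\qquad h=\rho/4 .
\end{equation}
Note that $h\le\delta/8$. Let $z^{\rm in},z^{\rm fin}$ be as in the theorem. We introduce a provisional target $\zeta\in\overline B_h(z^{\rm fin})$, and put
$$
\gamma_\zeta(t)=\gamma(t)+\Big(1-\frac tT\Big)c(z^{\rm in}-z^0)+\frac tT\,c(\zeta-z^1),\qquad D(t)=c(z(t))-\gamma_\zeta(t).
$$
Then $D(0)=0$, $\gamma_\zeta(T)=c(\zeta)$ and $|\gamma_\zeta-\gamma|\le2h$. The curves $\gamma$ and $\gamma_\zeta$ have the Lipschitz constant $\ell=\operatorname{Lip}\gamma+3h/T$.

\step{Step 2: the sequence of strokes.}
Let $\kappa$ be the largest integer with $r\lambda^{-\kappa}\le\bar\sigma$. For small $r$ we have $\kappa\ge1$ and $\lambda\bar\sigma<r\lambda^{-\kappa}\le\bar\sigma$. We set $v=0$ on $[0,t_1]$ and then perform three groups of consecutive strokes:
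\begin{itemize}
\item {\em contraction}: scales $1,\lambda,\dots,\lambda^{\kappa-1}$, with reference posture $q^0$;
\item {\em travel}: $N$ strokes of scale $\lambda^\kappa$, with reference postures $\pi\big(\frac l{N-1}\big)$, $l=0,\dots,N-1$;
\item {\em expansion}: scales $\lambda^{\kappa-1},\dots,\lambda,1$, with reference posture $q^1$.
\end{itemize}
We take $U\ge8/((1-\lambda)T)$, so that contraction and expansion together last at most $T/4$. We let $N$ be the largest integer for which the total duration is at most $T-t_0$, and define $t_1$ so that the last stroke ends at $T$. Then $t_0\le t_1\le t_0+\lambda^\kappa/U$, and $N\to\infty$ as $r\to0$. None of this depends on $\zeta$.

Let $L_k$ and $\bar q^{(k)}$ be the scale and the reference posture of the $k$-th stroke. Its aim has
$$
q'=\frac{L_{k+1}}{L_k}\,\bar q^{(k+1)},
$$
except that the last stroke has $q'=q(\zeta)$. During contraction and expansion we take $\xi'=0$. During travel, $\xi'$ is the point of $\overline B_\rho(0)$ nearest to $-D(t_*)/(L\ve)$. For large $N$ all aims satisfy (\ref{start}), by (\ref{const}), the uniform continuity of $\pi$, and the bound $|q(\zeta)-q^1|\le2|\zeta-z^1|\le4h$.

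\step{Step 3: the choice of $t_0$, $U$ and $r_0$.}
Put
$$
d_k=\lambda^k\Big(C_2\big(\ve(r\lambda^{-k})+\eta\big)+\frac\ell U\Big),\qquad
\Delta=\int_0^{2t_0}\|u^*\|_\infty\,dt+2\ell t_0+2\sum_{k=0}^\kappa d_k .
$$
By dominated convergence, $\sum_{k\le\kappa}\lambda^k\ve(r\lambda^{-k})\to0$ as $r\to0$. We first choose $t_0$ small, using (\ref{free}); this fixes $M$. We then choose $U$ large, and finally $r_0$ small. In this way we obtain, for all $r<r_0$,
\begin{equation}\label{choice}
\Delta\le\frac h2,\qquad C_1\eta\le\frac h4,\qquad C_1\beta(r)\le\frac h4,\qquad
C_1\eta+\frac\ell U\le\frac\rho2\,\ve(\lambda\bar\sigma).
\end{equation}
We decrease $r_0$ so that Step 2 applies and so that $t_1\le2t_0$, $r\le\delta$ and $\lambda^\kappa\max_{\cN}|q|\le\delta$.

The bounds (\ref{gest}) are those required in Lemma \ref{qs}, with $\Lambda$ independent of $r$ and with $\theta=CU\omega(r)^{1/4}$. We decrease $r_0$ once more, so that
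\begin{equation}\label{choice2}
\theta\le1,\qquad C_\Lambda\theta^{1/8}\le\tfrac12,\qquad\theta+\mes(\Omega)^{1/4}C_\Lambda\theta^{1/8}\le\delta .
\end{equation}
These choices do not depend on $z^{\rm in}$, $z^{\rm fin}$ or $\zeta$.

\step{Step 4: all the strokes can be performed.}
On $[0,t_1]$ we have $|z(t)-z^0|\le h+\Delta\le2h$. So $z(t)$ is admissible there, the first stroke satisfies (\ref{start}), and (\ref{apriori}) holds at $t_1$ with room to spare. Suppose that the strokes are defined, the solution exists, and (\ref{apriori}) holds up to a time $t_2$. We show that each condition in (\ref{apriori}) then holds with a fixed margin.

\smallskip
{\em The fluid.} The force vanishes at the ends of each stroke. So $g(t_1)=0$ and $g$ is Lipschitz on $[t_1,t_2]$ with values in $L^{7/4}$. Lemma \ref{qs} and (\ref{choice2}) give
$$
\|u-u^*-g\|_\infty\le\tfrac12,\qquad\|u-u^*\|_4\le\delta .
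$$

{\em The posture.} By (\ref{qest}), (\ref{const}) and (\ref{choice}), we have $|Q-\hat q|\le\rho/2$. Hence $|Q-\bar q^{(k)}|\le\frac32\rho_1$ during the $k$-th stroke. At its end $|Q(1)-q'|\le\rho/2$. Since $L_k/L_{k+1}\le2$, the next stroke again satisfies (\ref{start}).

\smallskip
{\em The center.} By (\ref{crude}), during a stroke of scale $\lambda^k$ the vector $D$ differs from its initial value by at most $d_k$. In a travel stroke we have $\ve\ge\ve(\lambda\bar\sigma)$, so (\ref{cest}), (\ref{const}) and (\ref{choice}) give the sharper bound
$$
|D(t_*+L/U)-D(t_*)-L\ve\xi'|\le C_1L(\ve\beta(\bar\sigma)+\eta)+\frac{\ell L}U\le L\ve\rho .
$$
By the choice of $\xi'$, we have $|D(t_*)+L\ve\xi'|=\max\{|D(t_*)|-L\ve\rho,\,0\}$. Therefore
$$
|D(t_*+L/U)|\le\max\{|D(t_*)|,\ L\ve\rho\}\le\max\{|D(t_*)|,\ d_\kappa\}.
$$
So the errors do not accumulate during travel: over the whole group, $|D|$ exceeds its initial value by at most $2d_\kappa$. Adding the contributions of $[0,t_1]$ and of the other two groups, we get
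\begin{equation}\label{track}
|D(t)|\le\Delta\le\frac h2,\qquad|c(z(t))-\gamma(t)|\le\frac{5h}2\le\delta\qquad(0\le t\le t_2).
\end{equation}

{\em The convex hull.} During contraction, $|\gamma(t)-c(z^0)|\le\ell t\le\Delta$, so $|c(z(t))-c(z^0)|\le3h\le\delta$. Hence $z_i(t)=c(z(t))+LQ_i$ lies within $2\delta$ of the point $c(z^0)+Lq^0_i$, which belongs to $\conv z^0$. During expansion the same holds with $z^1$. During travel all the $z_i(t)$ lie within $2\delta$ of $\gamma(t)$. In each case $\conv z(t)+\overline B_r(0)$ lies within $3\delta$ of the set used to define $\Omega'$.

\smallskip
By continuity and Lemma \ref{wp}, the solution exists on $[0,T]$ and all these estimates hold there. The last stroke has $L=1$ and $\sigma=r$, so (\ref{qest}) and (\ref{choice}) give $|q(z(T))-q(\zeta)|\le h/2$. Together with (\ref{track}), this yields
\begin{equation}\label{approx}
|z(T)-\zeta|\le h .
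\end{equation}

\step{Step 5: exact arrival.}
Write $z(T)=\Phi(\zeta)$. By Lemma \ref{steer}, the control in each stroke depends continuously on $\zeta$ and on the configuration at its start. By Lemma \ref{wp} and induction over the finitely many strokes, $\Phi$ is continuous. By (\ref{approx}), the map $\zeta\mapsto z^{\rm fin}+\zeta-\Phi(\zeta)$ sends $\overline B_h(z^{\rm fin})$ into itself. Brouwer's theorem gives a fixed point, and there $\Phi(\zeta)=z^{\rm fin}$. The other two conclusions were obtained in Step 4.

For the last assertion of the theorem, apply the first one to each pair $(z^0,z^1)\in\cK\times\cK$, with any curve $\gamma$. Then cover $\cK\times\cK$ by finitely many of the resulting sets $B_h(z^0)\times B_h(z^1)$. \fin

\section{Proofs of Theorems \ref{slow} and \ref{rank}}\label{s5}

\subsection{Proof of Theorem \ref{slow}}

\noindent{\bf Step 1.}
We may assume that the closed $\delta$-neighborhood of $\bar z([0,1])$ lies in $\cA_r$. Apply Lemma \ref{steer} to the fields $Y^r_j$ and the set $\bar z([0,1])$, with $\rho_1=\delta/4$. Choose $N$ so that $\bar z$ oscillates by at most $\rho/2$ on each interval $[\frac kN,\frac{k+1}N]$. On this interval we use the rescaled control that steers $\bar z(\frac kN)$ to $\bar z(\frac{k+1}N)$, but we replace the last target by $\zeta\in\overline B_{\rho/2}(\bar z(1))$.

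We obtain Lipschitz controls $\alpha^\zeta$ on $[0,1]$ that vanish at $0$, have uniformly bounded Lipschitz norms, and depend continuously on $\zeta$. The trajectory $z^\zeta$ of $\sum_j\alpha_j^\zeta Y^r_j$ from $\bar z(0)$ satisfies $|z^\zeta-\bar z|\le\delta/2$ and $z^\zeta(1)=\zeta$.

\step{Step 2.}
Apply $v(t)=T^{-1}\alpha^\zeta(t/T)$, and use (\ref{mild}) with $t_1=0$. Constants may now depend on $r$, but not on $T$ or $\zeta$. Consider the conditions
\begin{equation}\label{ap2}
|z(t)-\bar z(t/T)|\le\delta,\qquad\|u(t)-g(t)\|_\infty\le T^{-1},
\end{equation}
which hold strictly at $t=0$ when $T$ is large. As long as they hold, we have $\|g\|_\infty\le C/T$ and $|\dot z|\le\|u\|_\infty\le C/T$. By (\ref{grad}), we then have $\|g_t\|_{7/4}\le C/T^2$. We use (\ref{parts}) with $\tau>t$, for which the last two terms vanish. Since the function $k$ in (\ref{sg}) is integrable on $(0,\infty)$,
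$$
\|u-g\|_\infty\le C\big(\|u_0\|_{H^2}+\sup\|g_t\|_{7/4}+\sup\|u\|_\infty^2\big)\le CT^{-2}.
$$
In the variable $s=t/T$, equation (\ref{ode}) becomes
$$
\frac{dz}{ds}=\sum_j\alpha_j^\zeta(s)\,Y^r_j(z)+O(T^{-1}).
$$
By Gronwall's inequality, $|z(t)-z^\zeta(t/T)|\le C/T$. For large $T$ both conditions in (\ref{ap2}) thus hold with a margin. By Lemma \ref{wp}, they persist on $[0,T]$. For large $T$ we also have $|v|\le\delta$, $\|u\|_\infty\le\delta$ and $|z(T)-\zeta|\le\rho/2$. Brouwer's theorem, used as in Step 5 of Section \ref{s4}, gives $\zeta$ with $z(T)=\bar z(1)$. \fin

\subsection{Proof of Theorem \ref{rank}}

(i) It suffices to show that if $r_l\to0$ and $z^{(l)}\to z\in\cC$, then $z^{(l)}\in\cR_{r_l}$ for large $l$. Put $\ve_l=\ve(r_l)$, and write configurations in the form
$$
q+\big(c(z^{(l)})+\ve_l\,\xi\big)\one,\qquad(q,\xi)\in\cP\times\R^d .
$$
By (\ref{mob}), (\ref{split}) and (\ref{limit}), in these coordinates the fields $\ve_lY_j^{r_l}$ converge, with all derivatives near $(q(z),0)$, to $(X_j,a_j+\tilde a_j)$, where
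$$
\tilde a_j(q)=\frac1n\sum_{i,k}R\big(c(z)+q_i,\,c(z)+q_k\big)\,b_{j,k}(q).
$$
Let $\cO$ be the connected component of $0$ in $\{q\in\cP:\ c(z)+q_i\in\Omega\mbox{ for all }i\}$. Since $\conv z\subset\Omega$, it contains the segment from $0$ to $q(z)$. The functions $\tilde a_j$ satisfy the assumptions of Lemma \ref{center}, because $R$ is analytic and $b_1,b_2$ are linear. So finitely many brackets of the limit fields form a basis at $(q(z),0)$. For large $l$, the same brackets of the fields $\ve_lY_j^{r_l}$ form a basis at $(q(z^{(l)}),0)$.

\medskip
(ii) By (i), there is $r_2\in(0,r_1]$ such that $z\in\cR_r$ for all $r\le r_2$. Choose $nd$ brackets of the $Y^{r_2}_j$ that form a basis at $z$. Consider the determinant at $z$ of the same brackets of the $Y^r_j$, as a function of $r$.

The matrices in (\ref{mob}) are jointly analytic in the configuration and in $r$ near $\{z\}\times(0,r_1]$. Indeed, $\Gamma_r(0)$ equals $\Gamma_1(0)-\frac1{4\pi}\log r\;I$ for $d=2$ and $r^{-1}\Gamma_1(0)$ for $d=3$. The other matrices are averages of analytic functions whose arguments stay away from the singularities, by the assumption on $r_1$. The determinant is therefore analytic on a neighborhood of $[r_2,r_1]$. It is nonzero at $r_2$, so it has finitely many zeros in this interval. \fin

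\section{Illustrating examples}\label{s6}

\noindent{\bf Example 6.1: swimmers made of discs or balls.}
Example 6.2 of \cite{CK} considers a swimmer made of four small identical discs. The averaged projected forces then sum to zero at leading order, and the criterion of \cite{CK} does not guarantee self-propulsion. Theorem \ref{main} shows that this swimmer does swim. If $\Omega\subset\R^2$ is convex, then in Case II the set $\cC$ consists of all configurations of distinct points of $\Omega$, and any two are compatible. Given two of them, any $u_0\in H$ and any $T>0$, sufficiently small discs can be steered from the first to the second in time $T$. In a convex $\Omega\subset\R^3$ the same holds, under (H3), for five or more small balls and any two non-coplanar configurations of distinct points.

\step{Example 6.2: local controllability without the independence condition.}
Let $z(0)\in\cC$, and let $\cK=\overline B_{2a}(z(0))\subset\cC$. Let $T$ satisfy (H3) and $\int_0^T\|u^*\|_\infty\,dt\le a$. For all small $r$, the uncontrolled endpoint $z^*(T)$ lies within $a$ of $z(0)$. By Theorem \ref{main}, the whole ball $\overline B_a(z^*(T))$ is then reachable at time $T$ if $r$ is small enough. So every $z_i$ and the center of mass are locally controllable around their drifting positions, as in \cite{CK}. Here the parts are controlled simultaneously, by time-dependent controls, and the radius $a$ does not depend on $r$.

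\step{Example 6.3: an obstruction for flat configurations.}
Let $\Omega$ and $S$ be balls centered at the origin, let $u_0=0$, and let all the $z_i(0)$ lie in a hyperplane through the origin. Suppose that only elastic forces act. The mirror image of a solution in this hyperplane is a solution with the same data and controls. By uniqueness, the parts never leave the hyperplane, whatever $r$ and $n$ are. Flat configurations must therefore be excluded in Case I, and for $n\le d$ all configurations are flat. The 3-$D$ rotational forces of \cite{CK} also commute with reflections, so they do not remove this obstruction. We do not know whether the conditions on the convex hull and on the orientation are necessary.

\end{document}
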